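# Much Ado About Nothing: Sampling Noise Alone Forces Strategy Collapse in RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies trained by reinforcement learning with verifiable rewards (RLVR) tend to keep only one way of answering each problem. Huang, Xu and Li (2026) state that GRPO, DAPO and GSPO concentrate the policy on one strategy for a test query, over a finite time window and under a separation of scales. We prove that the collapse is permanent, and we determine its speed. Our policies are autoregressive, with a $d$-dimensional linear readout on smoothly distributed features that may change during training. Training need not succeed, and the features need not predict the reward.

Without logit offsets or regularization, the test entropy after $k$ steps is almost surely of order $(\eta^2dk)^{-1/3}$, for every learning rate $\eta>0$. For wide readouts we give matching upper and lower bounds on the burn-in time. We also determine, up to constants, which KL or JS penalties prevent collapse. Once $\eta d$ is large, none does. For Gaussian features we compute the threshold exactly.

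## 1 Introduction

RLVR is a standard way to train language models to reason. Its common algorithms, GRPO (Shao et al., 2024), DAPO (Yu et al., 2025) and GSPO (Zheng et al., 2025), sample a group of responses and reinforce those that score above the group mean. The trained policies often lose most of their diversity (d'Aliberti et al., 2026).

Huang, Xu and Li (2026) call this *strategy collapse*. Their main theorem concerns a test query, a learning rate $\eta$, and responses of length $L$ with $1\ll L\ll\eta^{-1}\ll L^3$. It asserts that one strategy has mass at least $1-\zeta$, with probability at least $1-\delta$, at each step between a burn-in time $K\ll L$ and the horizon $\eta^{-1}$. It requires $\delta>\eta$ and $\zeta^2\gg\eta$. The argument keeps first-order terms, freezes the slowly varying quantities, and attributes collapse to differences in fitness between strategies. It gives no rate of concentration and says nothing after step $\eta^{-1}$.

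We analyze the sampled updates without these approximations and find a cause of collapse that needs no consistently fitter strategy. A step $\theta\mapsto\theta+\eta\bar g$ changes the squared norm of the readout by

$$2\eta\langle\theta,\bar g\rangle+\eta^2|\bar g|^2 .$$

When $R=|\theta|$ is large, only a fraction of order $1/R$ of the queries produce an update, namely those on which two responses nearly tie. The better response is then about as likely to be slightly ahead as slightly behind, so the first term cancels to leading order. The second term has mean of order $\eta^2d/R$. Hence $R^3$ grows linearly, and the policy becomes deterministic even on queries it has never seen.

Our contributions are the following.

❶ We prove collapse on test queries at **all steps after a burn-in**, for all tolerances $\zeta,\delta$, with no separation of scales. The mass concentrates on a single trajectory, and the entropy decays almost surely with exponent exactly $1/3$.

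❷ For wide readouts we show that the burn-in time has order $(\eta^2d)^{-1}(\log(1/\zeta)/\delta)^3$. An example shows that the scale conditions alone do not give $K\ll L$.

❸ We extend the collapse theorem to KL and JS regularization, with a converse that matches up to constants. For Gaussian features we find the exact threshold and show that accuracy can fall from near one to chance.

## 2 From Logits to Strategies

### 2.1 The Policy and Its Update

A trajectory $\tau$ is a string of $L\ge1$ tokens from a vocabulary of size $V\ge2$. An *edge* is a prefix of length less than $L$ together with a next token. Let $\mathcal E$ be the set of edges. Distinct edges with the same prefix are *siblings*. A logit array $z\in\mathbb R^{\mathcal E}$ defines a policy $\pi_z$ by a softmax at each prefix. Write $v_\tau=\nabla_z\log\pi_z(\tau)$.

At step $k$, the policy $\pi_k(\cdot\mid Q)$ on a query $Q$ has logits

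$$z_e=b_{k,e}(Q)+\langle\theta_k,\phi_{k,e}(Q)\rangle,\qquad \theta_k\in\mathbb R^d,\quad d\ge2,\quad |b_{k,e}|\le B .$$

The initial value $\theta_0$ is arbitrary. The offsets $b_k$ and features $\phi_k$ may depend on the training history. For example, they may come from a deep network that is trained at the same time.

Rewards $r(Q,\tau)$ are real numbers. For each query in a batch of size $n$, we sample $G\ge2$ independent trajectories. The advantage $A_i$ is the reward of $\tau_i$ minus the group mean, divided by the group standard deviation (with divisor $G$). It is zero if all rewards agree. The update is

$$
w=\frac1G\sum_{i=1}^GA_iv_{\tau_i}-\beta\nabla_zD(\pi_z\|\pi_{\rm ref}),\qquad
g=\sum_ew_e\phi_e,\qquad
\theta_{k+1}=\theta_k+\eta\bar g, \tag{1}
$$

where $\bar g$ is the batch average of $g$, $\beta\ge0$, and $D$ is the KL or JS divergence.

This is GRPO with one gradient step per batch, taken at the sampling policy. All importance ratios equal one, so clipping is inactive. DAPO and GSPO divide the reward term by $L$, so they are (1) with $(\eta,\beta)$ replaced by $(\eta/L,L\beta)$. Groups with equal rewards are not resampled.

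We consider two ways of drawing batches from a query distribution $\mathcal H$.

- **Fresh queries.** All queries are independent draws from $\mathcal H$.
- **Reused training set.** Queries are drawn uniformly with replacement from a fixed i.i.d. sample $\mathcal D'$. In this case $b$ and $\phi$ do not depend on $k$.

A *strategy* is a cell of any partition of the trajectories of $Q$, and $\nu_{\alpha,Q,k}$ is the mass of cell $\alpha$ under $\pi_k$. Since $\max_\alpha\nu_{\alpha,Q,k}\ge\max_\tau\pi_k(\tau\mid Q)$, concentration on one trajectory implies collapse for every partition. This includes those of Huang, Xu and Li at every sensitivity.

### 2.2 Regular Features

Fix a step and a history, draw a new $Q\sim\mathcal H$, and put $\omega=(b_k(Q),r(Q,\cdot),\pi_{\rm ref}(\cdot\mid Q))$. For a unit vector $u$, let $Z_e=\langle u,\phi_e\rangle$ and $\phi_e^\perp=\phi_e-Z_eu$.

> **Definition 1 (Regularity).** The model is *regular* if there are $M\ge1$ and a positive continuous function $f_-$ on $\mathbb R^{\mathcal E}$ such that, for every step, history and $u$:
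>
> **(A1)** $B\le M$ and $\pi_{\rm ref}\ge1/M$. With probability at least $1/M$, the reward $r(Q,\cdot)$ is not constant.
>
> **(A2)** Given $\omega$, the array $Z$ has a $C^1$ density $f\ge f_-$ with $f(y)+|\nabla f(y)|\le M\exp(-|y|/M)$.
>
> **(A3)** Given $(\omega,Z)$, we have $\mathbb E|\sum_ew_e\phi_e^\perp|^2\ge d|w|^2/M$ for every fixed $w\in\mathbb R^{\mathcal E}$, and $\mathbb E|\phi_e^\perp|^6\le Md^3(1+|Z|)^6$ for every $e$.

We assume regularity throughout. The reward condition is needed because constant rewards give no update when $\beta=0$. Conditions (A2) and (A3) hold for any bounded features after a Gaussian perturbation, as in smoothed analysis (Spielman and Teng, 2004).

**Example.** Let $\phi=\mu+\xi$. Here $|\mu_e|\le M_0$, and $\mu$ may depend in any way on $\omega$ and on the history. Given the history, $\xi$ is a centered Gaussian array independent of $(\mu,\omega)$, with covariance eigenvalues in $[1/M_0,M_0]$.

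Given $(\mu,\omega)$, the array $Z$ is Gaussian with bounded mean and covariance eigenvalues in the same interval. Given also $Z$, the array $\phi^\perp$ is Gaussian on $(u^\perp)^{\mathcal E}$, with mean $O(1+|Z|)$ and covariance eigenvalues again in that interval. Averaging over $\mu$ gives (A2) and (A3), with $M$ and $f_-$ independent of $d$.

## 3 Theoretical Analysis

**Theorem 1** proves permanent collapse and gives its rate. **Theorem 2** determines the burn-in time. **Theorem 3** describes the effect of regularization. The proofs are in Appendix A.

The positive constants $c,C,c_0,C_0,C_1,\zeta_0,\delta_0$ depend only on $V,L,G,n,M,f_-$. They do not depend on $d,\eta,\beta$ or $\theta_0$.

| Symbol | Meaning |
|---|---|
| $H_k$ | Entropy of $\pi_k(\cdot\mid Q)$, averaged over a test query $Q\sim\mathcal H$ |
| $N_k(\zeta)$ | Fraction of test queries with $\max_\tau\pi_k(\tau\mid Q)<1-\zeta$ |
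| $\lambda$ | Noise scale $\eta^2d(1+\beta)^2$ |

Both $H_k$ and $N_k(\zeta)$ are random, since they depend on the training run.

### 3.1 The Main Theorem: Collapse Without Success

> **Theorem 1 (Permanent Strategy Collapse).** There is a constant $C_0$ such that the following holds whenever
> $$\eta d(1+\beta)^2\ge C_0(\beta+B), \tag{2}$$
> and in particular for every $\eta>0$ when $\beta=B=0$.
>
> **(a)** With fresh queries, almost surely, for all large $k$ and all $\zeta\le\zeta_0$,
> $$\frac{c}{(\lambda k)^{1/3}}\le H_k\le\frac{C}{(\lambda k)^{1/3}},\qquad N_k(\zeta)\le\frac{C\log(1/\zeta)}{(\lambda k)^{1/3}} .$$
>
> **(b)** For all $\zeta,\delta\in(0,1)$ there is $K$, independent of $\theta_0$, such that for **every** $k\ge K$,
> $$\mathbb P\Big(\max_\alpha\nu_{\alpha,Q,k}\ge1-\zeta\Big)\ge\mathbb P\Big(\max_\tau\pi_k(\tau\mid Q)\ge1-\zeta\Big)\ge1-\delta. \tag{3}$$
> This holds with fresh queries. It also holds with a reused training set whose size exceeds a threshold independent of $k$. The probability is over the data, the training run and the test query.

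Part (b) is the concentration statement of Huang, Xu and Li with the horizon, the scale conditions and the restrictions on $\zeta,\delta$ removed. It also allows a regularizer. Nothing is assumed about the accuracy that training reaches. Even if the expected reward has its maximum at a finite $\theta$, where the policy is diverse, training on fresh queries eventually leaves that maximum for good.

Their statement names no policy class, whereas ours is proved for regular models. Remark 1 shows that their statement needs some further hypothesis.

### 3.2 Power Law for the Burn-in Time

For small $\eta d$, the burn-in includes the time needed to escape local maxima, which we do not estimate. For wide readouts the norm drifts outward everywhere, and the burn-in can be determined.

> **Theorem 2 (Power Law for the Burn-in Time).** Suppose $\beta\le1$, $|\theta_0|\le M$ and $C_1/d\le\eta\le d^{-1/2}$. Let $\zeta\le\zeta_0$ and $\delta\le\delta_0$. With fresh queries, the least $K$ for which (3) holds satisfies
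> $$\frac{c}{\eta^2d}\Big(\frac{\log(1/\zeta)}{\delta}\Big)^3\le K\le\frac{C}{\eta^2d}\Big(\frac{\log(1/\zeta)}{\delta}\Big)^3 .$$
> The upper bound also holds with a sufficiently large reused training set.

In this regime, concentration on one trajectory precedes step $\eta^{-1}$ exactly when $\eta d$ exceeds $(\log(1/\zeta)/\delta)^3$, up to constants.

**Remark 1 (The scale conditions do not imply $K\ll L$).** Take $V=d=2$, independent standard Gaussian features, $\theta_0=0$, $\beta=B=0$ and $\eta=L^{-11/4}$. Reward a trajectory when its first token is a prescribed one. Then $L\ll\eta^{-1}\ll L^3$, and the accuracy stays in $(0,1)$.

We have $\|w\|_1\le2L$ and $\mathbb E\max_e|\phi_e|=O(\sqrt L)$, with an absolute constant. So $\mathbb E|\theta_L|=O(\eta L^{5/2})\to0$ as $L\to\infty$. At step $L$, the first token on a test query is therefore asymptotically uniform. With probability tending to one, no trajectory has mass above $2/3$. The initial scores of distinct trajectories are almost surely distinct, so at small sensitivity the strategies of Huang, Xu and Li are single trajectories. They have not collapsed by step $L$.

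### 3.3 When Divergences Fail

Huang, Xu and Li show that the optimum of a regularized objective is concentrated if the reward gap is large compared with $\beta$. Theorem 1 concerns the iterates and needs no gap. We now show that its condition is sharp. Say that training *retains diversity* if $\liminf_k\frac1k\sum_{j<k}\mathbb EH_j>0$.

For the exact threshold, define a *random fork* as follows. Draw $Q\sim\mathcal H$, a uniform trajectory $\tau$ and a uniform position. Then draw $\tau'$ uniformly among the trajectories that first differ from $\tau$ at that position. Let $e,e'$ be their edges there. Put $S=\operatorname{sign}(r(Q,\tau)-r(Q,\tau'))$ and $\Delta b=b_e-b_{e'}$. Finally, let $a_V$ be the expected maximum of $V$ independent standard normals, and let $s_G=\sum_{j=1}^{G-1}(j(G-j))^{-1/2}$.

> **Theorem 3 (Threshold for Divergence Regularization).** Use fresh queries.
>
> **(a)** If $\eta d\ge C_0(B+\frac14)$, the conclusions of Theorem 1 hold for every $\beta\ge0$.
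>
> **(b)** If $B=0$ and $\eta d(1+\beta)^2\le c_0\beta$, training retains diversity.
>
> **(c)** Let $b$ and $\phi$ be frozen, with the $\phi_e$ independent standard Gaussian vectors independent of $\omega$. Let $D$ be KL with a uniform reference. Put
> $$\Theta=\frac{\eta(d-1)}{n}\Big[\Big(1-\frac1G\Big)\mathbb ES^2+\frac{\pi^2-6}{18}\beta^2\Big]-\frac{\pi^2}{3}\beta-s_G\,\mathbb E[S\,\Delta b].$$
> If $\Theta<0$, training retains diversity. If $\Theta>0$, then almost surely
> $$H_k\sim\frac{\pi^2La_V}{6}\Big(\frac32\,\eta La_V\Theta\,k\Big)^{-1/3},$$
> and for binary rewards the test accuracy converges to that of a uniformly random trajectory.

For $B=0$ and small $\eta d$, the coefficients that prevent collapse run from about $\eta d$ to about $1/(\eta d)$. A weaker penalty loses to the reward noise. A stronger one causes collapse through its own gradient, which varies from query to query. The window closes when $\eta d$ reaches constant order.

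Part (c) also gives a provable case of accuracy collapse. Suppose each query has one correct trajectory. With $\theta_0=0$, the offsets can make the initial accuracy as close to one as we wish. If $\eta d$ is large enough, then $\Theta>0$, and the accuracy falls to $V^{-L}$ although the verifier makes no errors.

## 4 Related Work

**Diversity loss in RLVR.** The closest statement is the theorem of Huang, Xu and Li (2026). Lochab et al. (2026) and d'Aliberti et al. (2026) study how training amplifies differences between equally rewarded responses to a training prompt. Ruiz Luyten and van der Schaar (2026) and Rad et al. (2026) describe sampling noise as drift on the probability simplex. Park et al. (2025) trace entropy loss under random rewards to clipping, which is inactive here.

He et al. (2026) study sampled updates for autoregressive linear policies with frozen features. For finitely many prompts, each with one correct answer, they prove almost sure success and logarithmic norm growth under a sharp margin condition. Our results need neither a margin nor a unique correct answer, and they concern unseen queries.

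**One-third laws and norm growth.** Liu et al. (2026) and Kühn et al. (2026) obtain the exponent $1/3$ for supervised softmax learning. There the mean gradient toward a teacher increases the norm. The reduction to two competitors near a decision boundary, and the Gaussian boundary integral in Appendix A.4, appear in Kühn et al. We prove a version of this reduction for trees and general densities. In our setting the mean reward gradient cancels radially when $B=0$, and the noise supplies the growth.

That gradients orthogonal to the weights increase their norm is familiar from scale-invariant networks (Arora et al., 2019). Wang et al. (2026) note that zero-mean updates move parameters away from their initialization in RL. Studying a walk through powers of its norm goes back to Lamperti (1960).

## 5 Conclusion

For regular features, sampling noise is enough to make RLVR deterministic on unseen queries. The entropy decays as $k^{-1/3}$, and a KL or JS penalty stops this only within a window that closes as $\eta d$ grows.

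Our constants may depend very badly on $V$ and $L$, except in Theorem 3(c), where they are explicit. We treat plain gradient steps, responses of equal length, and divergence gradients computed exactly on each sampled query. An unconstrained vocabulary matrix, flattened into $\theta$, does not satisfy (A2), and that case remains open.

## Appendix A: Proofs

### A.1 Notation and Basic Identities

Queries are fresh unless stated otherwise. Write $\mathbb E_k$ for expectation given the history before step $k$. Dropping the index $k$, put

$$R=|\theta|,\qquad X=1+R^2,\qquad\rho=\sqrt X,\qquad \Delta X=X_{k+1}-X_k.$$

Take $u=\theta/R$, or any unit vector if $R=0$. Then

$$z=b+RZ,\qquad\langle\theta,g\rangle=\langle w,z-b\rangle,\qquad\Delta X=2\eta\langle\theta,\bar g\rangle+\eta^2|\bar g|^2. \tag{4}$$

Given $(\omega,Z)$, the sampled group, and hence $w$, is independent of $\phi^\perp$. Since $\sum_\tau\pi_z(\tau)v_\tau=0$,

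$$\nabla_zD=\sum_\tau\pi_z(\tau)\,\psi\Big(\frac{\pi_z(\tau)}{\pi_{\rm ref}(\tau)}\Big)v_\tau, \tag{5}$$

where $\psi(y)=\log y$ for KL and $\psi(y)=\frac12\log\frac{2y}{1+y}$ for JS. In both cases $\psi$ is strictly increasing and $|\psi(y)|\le1+|\log y|$.

Let $\sigma(x)=1/(1+\exp(-x))$, let $\mathbf 1_e$ be the coordinate vector of edge $e$, and put $q(z)=1-\max_\tau\pi_z(\tau)$. The *greedy path* takes a largest logit at each prefix.

### A.2 Proof for Theorem 1

> **Proof Sketch for Theorem 1.**
>
> **Step 1** shows that test entropy has order $1/\rho$, so it suffices to follow the norm.
>
> **Step 2** shows that at large norm only ties between two trajectories matter.
>
> **Step 3** uses this to estimate the drift of $X$.
>
> **Step 4** shows that the process escapes every bounded set and that $\rho^3$ grows linearly.
>
> **Step 5** transfers the result to a reused training set.

#### Step 1: The Norm Controls Diversity

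> **Lemma 1.** We have $q\le H(\pi_z)\le C\sqrt q$ and $|w|\le C(1+\beta)$. For $1\le p\le6$,
> $$\mathbb E\big[(|w|+|\langle w,z\rangle|)^p\,\big|\,z,\omega\big]\le C(1+\beta)^p\sqrt q .$$

*Proof.* Let $I_\tau=-\log\pi_z(\tau)$ and $J_\tau=|v_\tau|+|\langle v_\tau,z\rangle|$. Let $p_1,\dots,p_L$ be the token probabilities along $\tau$, and let $h_1,\dots,h_L$ be the next-token entropies at its prefixes. Then

$$\|v_\tau\|_1=2\sum_l(1-p_l)\le2\min(L,I_\tau),\qquad\langle v_\tau,z\rangle=-I_\tau+\sum_lh_l .$$

So $J_\tau\le C(1+I_\tau)$, and therefore

$$\pi_z(\tau)(1+I_\tau)^6(1+J_\tau)^6\le C\sqrt{\pi_z(\tau)} . \tag{6}$$

Let $\tau^*$ be a most likely trajectory. Every other trajectory has probability at most $q$. Since $\pi_z(\tau^*)\ge V^{-L}$, we have $I_{\tau^*}\le Cq$. Each token of $\tau^*$ has probability at least $1-q$, so the entropies along $\tau^*$ are at most $C\sqrt q$. Thus $J_{\tau^*}\le C\sqrt q$.

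With (6), this gives $H(\pi_z)\le C\sqrt q$ and $\sum_\tau\pi_z(\tau)(1+I_\tau)^pJ_\tau^p\le C\sqrt q$. The moment bound follows from (1), (5), $|A_i|\le\sqrt G$ and Jensen's inequality. The bound on $|w|$ follows from $|v_\tau|\le2L$ and (6). Finally, $H(\pi_z)\ge I_{\tau^*}\ge q$. ∎

> **Lemma 2.** Let $\zeta\le\zeta_0$ and $\ell=\log(1/\zeta)$. At every step,
> $$\mathbb E_k\big[(1+|Z|)^6\sqrt q\big]\le\frac C\rho,\qquad\frac c\rho\le H_k\le\frac C\rho,\qquad\frac{c\,\ell}{\ell+\rho}\le N_k(\zeta)\le\frac{C\ell}\rho .$$

*Proof.* The upper bounds are immediate for $R<1$, so for them assume $R\ge1$. A union bound along the greedy path gives

$$q\le\sum_{\text{siblings }\{e,e'\}}\exp(-|z_e-z_{e'}|).$$

By (A2), $Z_e-Z_{e'}$ has a bounded density given $\omega$, even under the weight $(1+|Z|)^6$. Integrating $\exp(-|z_e-z_{e'}|/2)$ against it gives at most $C/R$. This proves the first bound, and Lemma 1 then gives the upper bound on $H_k$. If $q>\zeta$, some sibling gap is at most $\ell+C$, which has probability at most $C\ell/R$.

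For the lower bounds, fix two edges $e,e'$ at the empty prefix. Consider the event that $Z_{e'}\in[1,2]$, that $|Z_e-Z_{e'}|\le\min(1,\ell/(2R))$, and that their other siblings have $Z$-values in $[-1,0]$. By (A2), it has probability at least $c\ell/(\ell+\rho)$.

On this event, both $z_e$ and $z_{e'}$ are within $\ell/2+2M$ of the largest logit at the empty prefix. Hence $q\ge\sqrt\zeta\exp(-2M)/V>\zeta$, provided $\zeta_0$ is small. This bounds $N_k(\zeta)$ from below. Finally, $H_k\ge\zeta_0N_k(\zeta_0)$. ∎

#### Step 2: Reduction to Two Trajectories

Fix an order on each unordered pair $\{\tau,\tau'\}$ of distinct trajectories. Let $e,e'$ be the sibling edges where they first differ, and define $S$ and $\Delta b$ as in Section 3.3.

The *wall* $W$ of the pair is the set of $y\in\mathbb R^{\mathcal E}$ satisfying two conditions:

- $y_e=y_{e'}$, and this value exceeds the values at their other siblings;
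- the value at every other edge of $\tau$ or $\tau'$ exceeds the values at all its siblings.

Put $m=\int_Wf$, with Lebesgue measure in the coordinates other than $e$. By (A2), $c\le m\le C$.

For $x\in\mathbb R$, let $G\hat p\sim\mathrm{Binomial}(G,\sigma(x))$, and set

$$\Lambda(x)=\psi\Big(\frac{\sigma(x)}{\pi_{\rm ref}(\tau)}\Big)-\psi\Big(\frac{\sigma(-x)}{\pi_{\rm ref}(\tau')}\Big),\qquad\gamma(x)=S\sqrt{\hat p(1-\hat p)}-\beta\sigma'(x)\Lambda(x).$$

> **Lemma 3.** For $R\ge2$, with sums over unordered pairs and with error constants bounded by $C$,
> $$\begin{aligned}
> \mathbb E_k[\langle\theta,g\rangle\mid\omega]&=\frac1R\sum m\int(x-\Delta b)\,\mathbb E\gamma(x)\,dx+O\big((1+\beta)R^{-3/2}\big),\\
> \mathbb E_k[|w|^2\mid\omega]&=\frac1R\sum m\int2\,\mathbb E[\gamma(x)^2]\,dx+O\big((1+\beta)^2R^{-3/2}\big),\\
> \mathbb E_k[H(\pi_z)\mid\omega]&=\frac1R\sum m\,\frac{\pi^2}3+O(R^{-3/2}).
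> \end{aligned}$$

*Proof.* Condition on $\omega$. Let $\Psi(z)$ be the conditional mean given $z$ of one of the three quantities, and let $\Psi_0(x)$ be the matching integrand. For entropy, $\Psi_0$ is the binary entropy of $\sigma(x)$. Its derivative is $-x\sigma'(x)$, so its integral is $\int x^2\sigma'(x)\,dx=\pi^2/3$.

Divide the first two quantities by $1+\beta$ and $(1+\beta)^2$, respectively. Then $|\Psi|\le C\sqrt q$ by Lemma 1. Also $|\Psi_0(x)|\le C\exp(-|x|/2)$, because $\mathbb P(0<\hat p<1)\le G\exp(-|x|)$ and $|\Lambda(x)|\le C(1+|x|)$.

*Isolating one tie.* Put $t=8\log R$. Let $\mathcal B$ be the event that two different sibling pairs both have logit gap at most $2t+4M$. Two different pairs define linearly independent functionals of $Z$, whose joint density is bounded by (A2). Hence $\mathbb P(\mathcal B)\le Ct^2/R^2$.

For a pair $\{\tau,\tau'\}$, put $x=z_e-z_{e'}$. Let $y$ be $Z$ with its $e$-coordinate replaced by $Z_{e'}$, so that

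$$Z=y+R^{-1}(x-\Delta b)\mathbf 1_e .$$

Define $\mathcal G_{\tau\tau'}=\{|x|\le t,\ y\in W\}$.

Suppose $|x|\le t$ and $\mathcal B$ fails. Each sibling difference of $z$ is within $t+4M$ of the corresponding difference of $Ry$. Apart from the pair $\{e,e'\}$, the two therefore have the same sign. So, off $\mathcal B$, the event $\mathcal G_{\tau\tau'}$ says that $|x|\le t$, that $e,e'$ carry the two largest logits at their prefix, and that all other edges of $\tau,\tau'$ are greedy.

It follows that at most one of these events occurs off $\mathcal B$. If none occurs, the top two logits differ by more than $t$ all along the greedy path. In that case $|\Psi|\le C\sqrt q\le CR^{-4}$.

*The update at a tie.* On $\mathcal G_{\tau\tau'}\setminus\mathcal B$, every sibling gap other than $|x|$ exceeds $t$. Thus $\pi_z(\tau)=\sigma(x)+O(R^{-8})$ and $\pi_z(\tau')=\sigma(-x)+O(R^{-8})$. Up to errors $O(R^{-4})$,

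$$v_\tau=\sigma(-x)(\mathbf 1_e-\mathbf 1_{e'}),\quad\langle v_\tau,z\rangle=\sigma(-x)x,\qquad v_{\tau'}=-\sigma(x)(\mathbf 1_e-\mathbf 1_{e'}),\quad\langle v_{\tau'},z\rangle=-\sigma(x)x .$$

The remaining trajectories have probability $O(R^{-8})$. By (6), their terms in (5) and in the entropy, and the groups that contain them, contribute $O(R^{-3})$ to $\Psi$.

A group with a fraction $\hat p$ of copies of $\tau$, and the rest copies of $\tau'$, satisfies

$$\frac1G\sum_iA_iv_{\tau_i}=S\sqrt{\hat p(1-\hat p)}\,(v_\tau-v_{\tau'}). \tag{7}$$

The map $p\mapsto p\,\psi(p/\pi_{\rm ref})$ is $\frac12$-Hölder on $[0,1]$, uniformly under (A1). So for such a group, (5) and (7) give

$$w=\gamma(x)(\mathbf 1_e-\mathbf 1_{e'}),\qquad\langle w,z-b\rangle=\gamma(x)(x-\Delta b),$$

up to errors $O((1+\beta)R^{-3})$. The number of copies of $\tau$ is within $O(R^{-8})$ of $\mathrm{Binomial}(G,\sigma(x))$ in total variation. Hence $\Psi(z)=\Psi_0(x)+O(R^{-3})$ on this event.

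*Integration.* Since $\Psi$ and $\Psi_0$ are bounded, we have shown that

$$\mathbb E\Psi=\sum\mathbb E[\Psi_0(x);\mathcal G_{\tau\tau'}]+O(t^2/R^2).$$

Changing variables from $Z$ to $(x,y)$, each summand equals

$$\frac1R\int_{-t}^t\Psi_0(x)\int_Wf\big(y+R^{-1}(x-\Delta b)\mathbf 1_e\big)\,dy\,dx .$$

By the gradient bound in (A2), the inner integral is $m+O((1+|x|)/R)$. The decay of $\Psi_0$ shows that the summand is $R^{-1}m\int\Psi_0+O(R^{-2})$. Finally, $t^2/R^2=O(R^{-3/2})$. ∎

#### Step 3: The Drift of the Norm

We use the following consequence of (7) twice. If $r(Q,\tau)>r(Q,\tau')$, then the groups

$$(\tau,\tau',\dots,\tau')\quad\text{and}\quad(\tau,\dots,\tau) \tag{8}$$

give vectors $w$ that differ by $\frac{\sqrt{G-1}}G(v_\tau-v_{\tau'})$. The $e$-coordinate of $v_\tau-v_{\tau'}$ is exactly $1$.

> **Lemma 4.** At every step, for $1\le p\le3$,
> $$\rho\,\mathbb E_k|\Delta X|^p\le C\big(\eta^p(1+\beta)^p+\lambda^p\big), \tag{9}$$
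> $$\rho\,\mathbb E_k\Delta X\ge c\eta^2d-C\eta(1+\beta). \tag{10}$$
> There is a constant $R_1$ such that for $R\ge R_1$, with $\varepsilon_R=C\eta(1+\beta)R^{-1/2}$,
> $$c\lambda-C\eta(\beta+B)-\varepsilon_R\le\rho\,\mathbb E_k\Delta X\le C\lambda+C\eta(\beta+B)+\varepsilon_R. \tag{11}$$
> If also $B=0$, then
> $$\rho\,\mathbb E_k\Delta X\le C\lambda-c\eta\beta+\varepsilon_R. \tag{12}$$

*Proof.* Lemmas 1 and 2, condition (A3), and the conditional independence of $w$ and $\phi^\perp$ give, for $1\le p\le6$,

$$\mathbb E_k|\langle\theta,g\rangle|^p\le\frac{C(1+\beta)^p}\rho,\qquad\mathbb E_k|g|^p\le\frac{Cd^{p/2}(1+\beta)^p}\rho. \tag{13}$$

By Jensen's inequality the same bounds hold for $\bar g$. With (4), this proves (9).

*The noise term.* By independence within the batch and by (A3),

$$\mathbb E_k|\bar g|^2\ge\frac1n\mathbb E_k|g|^2\ge\frac d{nM}\mathbb E_k|w|^2 .$$

There are two lower bounds for $\mathbb E[\gamma(x)^2]$. The first is the variance $S^2\operatorname{Var}\sqrt{\hat p(1-\hat p)}$. The second, from the event $\hat p\in\{0,1\}$, is $2^{1-G}\beta^2\sigma'(x)^2\Lambda(x)^2$.

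Since $\Lambda$ is strictly increasing and $\sigma'$ is even, both $\int(\sigma')^2\Lambda^2$ and $\int x\sigma'\Lambda$ are positive. They depend continuously on the two reference probabilities, which lie in $[1/M,1]$. So both are at least $c$. Hence $\int\mathbb E[\gamma^2]\ge c(S^2+\beta^2)$. Lemma 3 and (A1) now give a constant $R_1\ge2$ such that

$$\mathbb E_k|w|^2\ge c(1+\beta)^2/\rho\qquad(R\ge R_1).$$

For $R\le R_1$, consider the event that $r$ is not constant and $|Z|\le1$. It has probability at least $c$. On it, each group in (8) has probability at least $c$, so $\mathbb E_k|w|^2\ge c$. Thus $\mathbb E_k|w|^2\ge c/\rho$ for all $R$. Together with (13), this proves (10).

*The radial term.* The function $x\mapsto\mathbb E\sqrt{\hat p(1-\hat p)}$ is even, so

$$\int x\,\mathbb E\sqrt{\hat p(1-\hat p)}\,dx=0 .$$

Every remaining term of $\int(x-\Delta b)\mathbb E\gamma$ carries a factor $\beta$ or $\Delta b$. The integral is therefore at most $C(\beta+B)$ in absolute value. If $B=0$, it equals $-\beta\int x\sigma'\Lambda\le-c\beta$. Insert these estimates in Lemma 3, and combine them with the bounds on the noise term in (4). This gives (11) and (12). ∎

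#### Step 4: Escape and Linear Growth

> **Lemma 5.** Let $Y_k\ge0$ be adapted, with $Y_0$ deterministic. Suppose that, for some $a,a',\kappa>0$,
> $$a\kappa\le\mathbb E_k\Delta Y\le a'\kappa,\qquad\mathbb E_k(\Delta Y)^2\le a'\kappa(1+Y_k)^{1/3}.$$
> Then almost surely $Y_k=\sum_{j<k}\mathbb E_j\Delta Y+o(k)$. For $\kappa k\ge1$, we also have $\mathbb P(Y_k\le a\kappa k/2)\le a''(\kappa k)^{-2/3}$, where $a''$ depends only on $a,a'$.

*Proof.* Let $\mathcal M_k=Y_k-Y_0-\sum_{j<k}\mathbb E_j\Delta Y$. Since $\mathbb EY_k\le Y_0+a'\kappa k$, Jensen's inequality gives

$$\mathbb E(\mathcal M_{k+1}-\mathcal M_k)^2\le a'\kappa(1+Y_0+a'\kappa k)^{1/3}.$$

These bounds are summable after division by $(k+1)^2$. Martingale convergence and Kronecker's lemma give $\mathcal M_k/k\to0$.

If $Y_k\le a\kappa k/2$, then $|\mathcal M_k|\ge Y_0+a\kappa k/2$. For $\kappa k\ge1$, the second moment $\mathbb E\mathcal M_k^2$ is at most a constant times $(Y_0+\kappa k)^{4/3}$. Chebyshev's inequality completes the proof. ∎

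We apply this to $Y=F(X)$, where $F(x)=(x-x_*)_+^{3/2}$ and $x_*\ge0$. The function $F$ is convex, and $F'$ is $\frac12$-Hölder with constant $\frac32$. Hence

$$0\le\Delta Y-F'(X)\Delta X\le|\Delta X|^{3/2},\qquad0\le F'(X)\le\tfrac32\rho. \tag{14}$$

> **Lemma 6.** Suppose there are deterministic $a>0$ and $x_*\ge1$ such that $\rho\,\mathbb E_k\Delta X\ge a$ whenever $X\ge x_*$. Then $\rho_k\to\infty$ in probability, uniformly in $\theta_0$. Moreover, almost surely $\rho_k\to\infty$ and
> $$\frac{\rho_k^3}k=\frac3{2k}\sum_{j<k}\rho_j\,\mathbb E_j\Delta X+o(1).$$

*Proof.* In this proof, constants may depend on all parameters except $\theta_0$. By (9) and (14), $\mathbb E_k\Delta Y$ is bounded above, and $\mathbb E_k(\Delta Y)^2$ is at most a constant times $\rho$. Also $\rho$ is at most a constant times $(1+Y)^{1/3}$. It remains to bound $\mathbb E_k\Delta Y$ from below.

If $X\ge2x_*$, then $F'(X)\ge\rho$, so $\mathbb E_k\Delta Y\ge a$.

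Now suppose $X\le2x_*$. We have $F'(X)\mathbb E_k\Delta X\ge0$, because $F'$ vanishes below $x_*$. Since $F$ grows superlinearly, there is $R_2$ such that $\Delta Y-F'(X)\Delta X\ge1$ whenever $|\theta_{k+1}|\ge R_2$. By (14), it suffices to bound the probability of this event away from zero.

With probability at least $1/M$, the first query of the batch has a pair with $r(Q,\tau)>r(Q,\tau')$. Fix a large $h$. Given $\omega$, the event $\|Z-h\mathbf 1_e\|_\infty\le1$ has probability bounded below, by (A2). On this event the logits are bounded, so both groups in (8) have probability bounded below.

Hold the features and the rest of the batch fixed. Since $\|v_\tau-v_{\tau'}\|_1\le4L$, the two groups give values of $\langle u,\theta_{k+1}\rangle$ that differ by

$$\frac{\eta\sqrt{G-1}}{nG}\langle v_\tau-v_{\tau'},Z\rangle\ge\frac{\eta\sqrt{G-1}}{nG}(h-4L).$$

Choose $h$ so that this exceeds $2R_2$. Then at least one of the two groups gives $|\theta_{k+1}|\ge R_2$, as required.

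So Lemma 5 applies with $\kappa=1$, and it gives both forms of $\rho_k\to\infty$. As $\rho_j\to\infty$, (9) and (14) give $\mathbb E_j\Delta Y=\frac32\rho_j\mathbb E_j\Delta X+o(1)$. Finally, $Y_k/\rho_k^3\to1$ and $Y_k=O(k)$, which proves the formula. ∎

**Proof of Theorem 1 with fresh queries.** Condition (2) says that $\eta(\beta+B)\le\lambda/C_0$. If $C_0$ is large, (11) gives

$$c\lambda\le\rho\,\mathbb E_k\Delta X\le C\lambda$$

for all sufficiently large $X$. By Lemma 6, almost surely $c\lambda k\le\rho_k^3\le C\lambda k$ for all large $k$. Lemma 2 now proves (a).

For (b), we may assume $\zeta\le\zeta_0$. By Lemma 2, there is $\rho_*=C\log(1/\zeta)/\delta$ such that $N_k(\zeta)\le\delta/4$ whenever $\rho_k\ge\rho_*$. By Lemma 6, choose $K$ so that

$$\mathbb P(\rho_k\le2\rho_*)\le\delta/4\qquad\text{for all }k\ge K\text{ and all }\theta_0. \tag{15}$$

The failure probability in (3) is then $\mathbb EN_k(\zeta)\le\delta/2$.

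#### Step 5: Reusing a Finite Training Set

Keep $\rho_*$ and $K$ from (15). Let $\chi:\mathbb R^d\to[0,1]$ be continuous, equal to $1$ on $\{\rho\le\rho_*\}$ and to $0$ on $\{\rho\ge2\rho_*\}$. For a list $\mathbf Q$ of $nK$ queries, let $\Gamma(\theta;\mathbf Q)$ be the expected value of $\chi$ after $K$ steps from $\theta$ on those queries.

This is a finite sum over the sampled groups, so it is continuous in $\theta$. It vanishes for large $|\theta|$, because by Lemma 1 the steps are bounded once $\mathbf Q$ is fixed. So it extends continuously to the one-point compactification of $\mathbb R^d$.

For i.i.d. queries, (15) gives $\mathbb E\Gamma(\theta;\mathbf Q)\le\delta/4$ at every point. By dominated convergence, every point has an open neighborhood $O$ with $\mathbb E\sup_O\Gamma\le\delta/3$. Choose a finite subcover $O_1,\dots,O_J$.

Let $\widehat\Gamma(\theta)$ be the average of $\Gamma(\theta;\mathbf Q)$ over all $|\mathcal D'|^{nK}$ lists from $\mathcal D'$. For each $i$, the corresponding average of $\sup_{O_i}\Gamma$ converges in $L^2$ to $\mathbb E\sup_{O_i}\Gamma$ as $|\mathcal D'|\to\infty$. Indeed, the terms lie in $[0,1]$. All but a vanishing fraction of pairs of lists use $2nK$ distinct indices, and such pairs are independent i.i.d. lists. Hence, for $|\mathcal D'|$ large enough,

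$$\mathbb E\sup_\theta\widehat\Gamma(\theta)\le\delta/2 .$$

Given $\mathcal D'$, training is a time-homogeneous Markov chain. For any $k\ge K$, the Markov property at step $k-K$ gives

$$\mathbb P(\rho_k\le\rho_*)\le\mathbb E\chi(\theta_k)=\mathbb E\widehat\Gamma(\theta_{k-K})\le\delta/2 .$$

The test query is independent of $\theta_k$, so Lemma 2 still applies. Therefore $\mathbb EN_k(\zeta)\le\delta/2+\delta/4<\delta$ for every $k\ge K$. This completes the proof of Theorem 1. ∎

### A.3 Proof for Theorem 2

Put $\kappa=\eta^2d\le1$ and $\ell=\log(1/\zeta)$. If $C_1$ is large, then $\eta\le\kappa$, and (9) and (10) give, at every step,

$$\rho\,\mathbb E_k\Delta X\ge c\kappa,\qquad\rho\,\mathbb E_k|\Delta X|^p\le C\kappa\quad(1\le p\le3).$$

By (14) with $x_*=0$, the process $Y=\rho^3$ satisfies the hypotheses of Lemma 5 with $a=c$ and $a'=C$.

**Upper bound.** For $\kappa k\ge1$, Lemma 5 gives $\mathbb P(\rho_k^3\le c\kappa k)\le C(\kappa k)^{-2/3}$, uniformly in $\theta_0$. Since $\rho_*=C\ell/\delta$, statement (15) holds with $K=\lceil C(\ell/\delta)^3/\kappa\rceil$. Steps 4 and 5 then give (3) with this $K$, for both ways of drawing batches.

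**Lower bound.** Since $|\theta_0|\le M$, we have $\mathbb E\rho_K\le(\mathbb EY_K)^{1/3}\le C(1+\kappa K)^{1/3}$. If (3) holds at step $K$, then Lemma 2 and Jensen's inequality give

$$\delta\ge\mathbb EN_K(\zeta)\ge\frac{c\,\ell}{\ell+C(1+\kappa K)^{1/3}} .$$

For $\delta\le\delta_0$ with $\delta_0$ small, this forces $\kappa K\ge c(\ell/\delta)^3$. ∎

### A.4 Proof for Theorem 3

**Part (a).** Since $(\beta+B)/(1+\beta)^2\le\frac14+B$, condition (2) holds for every $\beta$.

**Part (b).** We first show that an inward drift retains diversity. Suppose $\rho\,\mathbb E_k\Delta X\le-a<0$ for all large $X$. By (9), there is a finite $a'$ such that, at every step,

$$\mathbb E_k\Delta(X^2)=2X\,\mathbb E_k\Delta X+\mathbb E_k(\Delta X)^2\le a'-2a\rho .$$

Summing gives $\limsup_k\frac1k\sum_{j<k}\mathbb E\rho_j\le a'/(2a)$. Since $H_j\ge c/\rho_j$, Jensen's inequality shows that training retains diversity.

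Under the hypothesis of (b), $\lambda\le c_0\eta\beta$. If $c_0$ is small, (12) supplies the inward drift.

**Part (c).** Here $Z$ is standard Gaussian and independent of $\omega$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. A pair that first differs at position $l$ has

$$m=V^{-(l-1)-2(L-l)}\int\varphi^2\Phi^{V-2},$$

and there are $\binom V2V^{l-1+2(L-l)}$ such pairs. Integration by parts gives $a_V=V(V-1)\int\varphi^2\Phi^{V-2}$. Hence $\sum m=La_V/2$, and the normalized weights $m$ give the law of the pair in the random fork.

With KL and a uniform reference, $\Lambda(x)=x$. The substitution $p=\sigma(x)$ gives

$$\int\mathbb P(G\hat p=j)\,dx=\frac G{j(G-j)}\qquad(0<j<G).$$

Therefore $\int\mathbb E\sqrt{\hat p(1-\hat p)}\,dx=s_G$ and $\int\mathbb E[\hat p(1-\hat p)]\,dx=1-1/G$. Also, $6(\sigma')^2$ is the density of the logit of a $\mathrm{Beta}(2,2)$ variable, which has mean zero and variance $\pi^2/3-2$. Odd terms integrate to zero, so

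$$\int(x-\Delta b)\mathbb E\gamma=-s_GS\,\Delta b-\frac{\pi^2}3\beta,\qquad\int\mathbb E[\gamma^2]=\Big(1-\frac1G\Big)S^2+\frac{\pi^2-6}{18}\beta^2 .$$

Now fix all parameters and let $R\to\infty$. By (13), $|\mathbb E_kg|^2=O(R^{-2})$ and $\mathbb E_k\langle u,g\rangle^2=O(R^{-3})$. The part of $g$ orthogonal to $u$ has second moment $(d-1)\mathbb E_k|w|^2$. Thus

$$\mathbb E_k|\bar g|^2=\frac{d-1}n\mathbb E_k|w|^2+O(R^{-2}).$$

Lemma 3 and (4) now yield

$$\rho\,\mathbb E_k\Delta X=\eta La_V\Theta+O(R^{-1/2}),\qquad\rho H_k=\frac{\pi^2La_V}6+O(R^{-1/2}).$$

If $\Theta<0$, the argument in part (b) shows that training retains diversity. If $\Theta>0$, Lemma 6 gives $\rho_k^3/k\to\frac32\eta La_V\Theta$ almost surely, and the formula for $H_k$ follows.

Finally, the test accuracy at norm $R$ is $\mathbb E\sum_\tau\pi_{b+RZ}(\tau)\,r(Q,\tau)$. As $R\to\infty$, the policy $\pi_{b+RZ}$ converges to the point mass on the greedy path of $Z$. That path is uniformly distributed and independent of $\omega$. Dominated convergence gives the stated limit for the accuracy. ∎
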